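# The Value of Managing the Shelf: Dynamic Assortment Optimization with Interval Preferences and Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic assortment optimization, a retailer places one order, and from then on only stock-outs change what customers see. We ask how much more she could earn by managing the shelf, that is, by choosing before each arrival which stocked products to display. For interval preference lists, arbitrary prices, and any bounded distribution of the number of customers, we show that the worst-case gain is a factor between $2$ and $(3e-2)/(e-1)\approx 3.58$. The upper bound splits the revenue of any managed policy between two passive plans. One is a newsvendor plan that counts only first choices, and the other is a plan for a single instance with nested lists. This yields the first constant-factor approximation, with ratio $0.279$, for the intervals model with arbitrary prices and no failure-rate assumption. For nested lists, we give an efficient polynomial-time approximation scheme, where only a quasi-polynomial scheme was known under general demand, and we prove NP-hardness. Finally, we compute the expected revenue of any inventory vector exactly under interval lists. All algorithms are deterministic, and are polynomial in the input size and the maximal number of customers.

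**Keywords:** Assortment Planning, Stock-Out Substitution, Interval Preferences, Approximation Schemes, Parking Functions.

## 1 Introduction

A retailer who cannot alter her display must let the initial order do two jobs. It supplies the goods, and it also determines when cheap products vanish and customers move up to expensive ones. Stock-outs do the second job poorly. They occur at random times, and one unsold cheap unit can divert a customer who was willing to pay far more. The difficulty is greatest when the length of the season is very uncertain, since short and long seasons call for different assortments.

Aouad, Levi and Segev (2019) studied this passive retailer under the intervals choice model. Here, each customer has a quality floor and a budget, and buys the cheapest available product between the two. We ask what passivity costs in their model: *can one well-chosen order compete with a retailer who adjusts the display after every customer, whatever the demand distribution?* We show that it can, up to a small constant, and that such an order can be found efficiently.

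**Directly-related work.** For interval lists, Aouad et al. (2019) obtained an $O(\log\log(p_{\max}/p_{\min}))$-approximation when the number of customers has an increasing failure rate (IFR). They left open both a constant factor and the evaluation of the expected revenue.

Under IFR demand, a constant now follows from general reductions to the static problem. Feldman, Huang and Zhang (2026) attain $0.4328$ of a fluid bound whenever the cardinality-constrained static problem can be solved exactly, as it can for intervals. Their bound also covers a managed shelf. However, it replaces the number of customers by its mean, which can be arbitrarily loose for general distributions.

For general distributions, Sun and Udwani (2026) give a $(1-1/e)^2$-approximation for arbitrary lists with uniform prices. Extending it by price classes loses a factor logarithmic in $p_{\max}/p_{\min}$. Sun, Udwani and Shen (2024) obtain $1/4-\epsilon$ under logit choice, using a policy that personalizes the display.

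For nested lists, Goyal, Levi and Segev (2016) gave a polynomial-time approximation scheme (PTAS) under IFR demand. Under general demand, the best results we know of are the quasi-PTAS of Segev (2019) and the $(1-1/e)$-approximation of Aouad et al. (2019). We know of no earlier hardness result for nested or interval lists.

### 1.1 Our results

**Intervals choice model.** In Section 2, we show that a managed shelf earns at most twice the best newsvendor plan plus $e/(e-1)$ times the best nested plan. The better of these two plans is therefore within factor $(3e-2)/(e-1)$ of the managed optimum. No passive plan can guarantee a factor below $2$, and neither type of plan gives a constant by itself. The resulting ratio of $0.279$ allows prices and demand to be arbitrary at the same time. If demand is IFR or prices are uniform, the approximation ratios cited above are larger.

**Nested choice model.** In Section 3, we give a $(1-\epsilon)$-approximation under general demand. Its running time is a fixed polynomial multiplied by a function of $\epsilon$. We also prove that exact optimization is NP-hard, even under IFR demand.

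**Revenue evaluation.** In Section 4, we show that the distribution of the unsold units factors along the price axis. This gives an exact polynomial-time evaluation algorithm for interval lists.

### 1.2 Problem formulation

**Products and customers.** There are $n$ products with prices $0<p_1\le\dots\le p_n$. An inventory vector $U\in\mathbb Z_+^n$ is feasible if $\sum_i u_i\le C$. A random number $M$ of customers arrive one at a time. Each draws a list $(a,a+1,\dots,b)$, possibly empty, from a common known distribution, independently of $M$ and of the other customers. She buys one unit of the first displayed product on her list, if there is one. The instance is *nested* if every nonempty list starts at the first product.

The distribution of $M$ is arbitrary, and is given by its probabilities on $\{0,\dots,\bar M\}$. Running times may thus be polynomial in $\bar M$, as in Aouad et al. (2019). Since no product sells more than $\bar M$ units, we assume $C\le n\bar M$.

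**Objective.** A *passive* retailer displays every product in stock. Her expected revenue is $f(U)$, and $\mathrm{OPT}$ is its maximum over feasible $U$. A *managing* retailer also chooses a feasible $U$. Before arrival $t$, she then displays any subset $S_t$ of the products in stock. This choice may depend on the past, but she knows neither $M$ nor the list of the arriving customer. Her optimal expected revenue is $\mathrm{MAN}\ge\mathrm{OPT}$.

**Additional notation.** For $j\in S$, let $i$ be the predecessor of $j$ in $S$, with $i=0$ if there is none. A customer facing $S$ buys $j$ with probability
$$\phi_j(S)=\Pr[i<a\le j\le b].$$
We set $\phi_j(S)=0$ for $j\notin S$, and write $R(S)=\sum_j p_j\phi_j(S)$. We also let $q_j=\Pr[a\le j\le b]$ and $r_j=p_jq_j$.

Let $w_t=\Pr[M\ge t]$, and let $W(x)=\mathbb E[\min\{M,x\}]$ for real $x\ge0$. The function $W$ is concave and nondecreasing, with $W(0)=0$ and slope $w_t$ on $[t-1,t]$. Hence, for all $y_t\in[0,1]$ and $\ell>0$,
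$$\sum_t w_ty_t\le W\Big(\sum_t y_t\Big),\qquad W(x)\ge \frac{W(\ell)}{\ell}\cdot\min\{x,\ell\}. \tag{1}$$

## 2 Intervals Choice Model and General Demand Distribution

In Section 2.1, we define two lower bounds on $\mathrm{OPT}$, denoted by $\mathrm{NV}$ and $\mathrm{NEST}$. Our main structural result is that together they account for the managed optimum.

**Theorem 2.1.** *Under interval lists, for all prices and every distribution of $M$ on $\{0,\dots,\bar M\}$,*
$$\mathrm{MAN}\le 2\cdot\mathrm{NV}+\frac{e}{e-1}\cdot\mathrm{NEST}\le\frac{3e-2}{e-1}\cdot\mathrm{OPT}.$$

**Theorem 2.2.** *In the same setting, for every fixed $\epsilon>0$, a feasible vector $U$ with*
$$f(U)\ge(1-\epsilon)\cdot\frac{e-1}{3e-2}\cdot\mathrm{MAN}$$
*can be computed in polynomial time.*

The lower bound of $2$ on the worst-case ratio $\mathrm{MAN}/\mathrm{OPT}$ is proved in Appendix A.

### 2.1 Algorithm

**The newsvendor plan.** Suppose that $U$ stocks only products of a set $S$. Every customer whose first choice in $S$ is $j$ buys $j$ while it lasts. This gives the newsvendor bound used by Aouad et al. (2019):
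$$f(U)\ge\sum_{j\in S}p_j\cdot\mathbb E\big[\min\{u_j,\mathrm{Bin}(M,\phi_j(S))\}\big]. \tag{2}$$
Let $\mathrm{NV}$ be the maximum of the right side over all $S$ and all feasible $U$ supported in $S$. Each term depends only on $j$, its predecessor, and $u_j$. A dynamic program over the last product chosen and the number of units used therefore finds a maximizer in polynomial time.

**The nested plan.** Following the selection step of Aouad et al. (2019), for each $i$ with $r_i>0$, let $\mathcal V(i)$ be the largest maximizer of $r_j$ over $j\ge i$. Let $\mathcal V$ be the set of products obtained in this way. Along $\mathcal V$, the values $r_v$ decrease and the prices do not, so the values $q_v$ decrease. There is thus a nested instance on $\mathcal V$, with the same prices and demand, in which a list contains $v$ with probability $q_v$. Let $g(U)$ be its expected revenue and $\mathrm{NEST}$ its optimum.

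**Lemma 2.3.** *If $U$ is supported in $\mathcal V$, then $f(U)\ge g(U)$.*

*Proof.* Run a second process on the same interval customers. In this process, a customer may buy only the lowest-indexed product in stock, and does so if it is on her list. When that product is $v$, a sale occurs with probability $q_v$, so the expected revenue is $g(U)$.

By induction, the true remaining inventory is coordinatewise at most that of the second process. Indeed, when the second process sells $v$, all lower products are sold out in both processes. The true process then either sells $v$ as well or has none left. ∎

List the units of $U$ by their products, $v_1\le\dots\le v_K$. In the nested instance, unit $k$ is sold at time $X_k=G_1+\dots+G_k$ if the season lasts that long. Here, the $G_h$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $q_{v_h}$. Since $\Pr[X_k=t]=q_{v_k}\Pr[X_{k-1}<t\le X_k]$, unit $k$ earns $r_{v_k}\mathbb E[W(X_k)-W(X_{k-1})]$. Summing by parts, with $r_{v_{K+1}}=0$,
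$$g(U)=\sum_{k=1}^Kp_{v_k}\mathbb E[w_{X_k}]=\sum_{k=1}^K(r_{v_k}-r_{v_{k+1}})\,\mathbb E[W(X_k)]. \tag{3}$$

**Output.** The algorithm computes an optimal newsvendor plan and, by Theorem 3.1, a nested plan of value at least $(1-\epsilon)\,\mathrm{NEST}$. It returns the plan with the larger lower bound. Theorem 2.2 thus follows from Theorem 2.1, whose second inequality follows from (2) and Lemma 2.3. It remains to prove the first inequality.

### 2.2 Splitting an assortment

Fix a set $Q$ of products, and let $S^*$ maximize $R(S)$ over $S\subseteq Q$. Let $\rho(S)=\max_j p_j\phi_j(S)$ be the largest revenue of a single product in $S$. The next lemma shows that $S^*$ can imitate every subset of $Q$ without using more units, at a loss of $\rho(S)$.

**Lemma 2.4.** *For every $S\subseteq Q$, there are numbers $z_j(S)\in[0,\phi_j(S^*)]$ such that*
$$\sum_j p_jz_j(S)=R(S)-\rho(S)\qquad\text{and}\qquad\sum_j z_j(S)\le\sum_j\phi_j(S).$$

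*Proof.* For $x\in\{0,\dots,n\}$, let $T_S(x)=\sum_{j>x}p_j\phi_j(S)$, and consider the assortment
$$S'=\{j\in S^*:j\le x\}\cup\{j\in S:j>x\}.$$
Every product of $S'$ keeps its former predecessor, except possibly the first product above $x$. Hence $R(S')\ge R(S^*)-T_{S^*}(x)+T_S(x)-\rho(S)$. Since $S^*$ is optimal,
$$T_{S^*}(x)\ge T_S(x)-\rho(S). \tag{4}$$

Define $z$ by taking the demand of $S^*$ from the highest index downward, until its revenue equals $R(S)-\rho(S)$. Then
$$\sum_{j>x}p_jz_j=\min\{T_{S^*}(x),\,R(S)-\rho(S)\}\ge T_S(x)-\rho(S),$$
by (4). Subtracting from the total gives $\sum_{j\le x}p_jz_j\le\sum_{j\le x}p_j\phi_j(S)$ for every $x$. Multiply this inequality by $1/p_x-1/p_{x+1}\ge0$, where $1/p_{n+1}=0$, and sum over $x=1,\dots,n$. The result is $\sum_jz_j\le\sum_j\phi_j(S)$. ∎

### 2.3 Analysis

We first record how long a given stock lasts. Part (a) below is standard. Part (b) stocks a constant plus a multiple of the demand, a form of rule also used by Feldman et al. (2026).

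**Lemma 2.5.** *Let $\tau_u$ be the time of the $u$-th success in independent trials with success probability $q>0$, where $\tau_0=0$. Let $\ell>0$ be real, and let $d=q\ell$.*

*(a) If $u\ge d$ is an integer, then $\mathbb E[\min\{\tau_u,\ell\}]\ge(1-1/e)\,\ell$.*

*(b) Let $u$ be the floor or ceiling of $\bar u=(1+d)/2$, drawn independently of the trials with mean $\bar u$. Then $\mathbb E[\min\{\tau_u,\ell\}]\ge\ell/2$.*

*Proof.* Let $Z$ count the successes in $\lfloor\ell\rfloor$ trials and in one further trial of probability $q(\ell-\lfloor\ell\rfloor)$. Then $\mathbb E[Z]=d$ and $\mathbb E[Z^2]\le d+d^2$. A success at trial $t$ is among the first $u$ exactly when $\tau_u\ge t$, an event determined by the earlier trials. Therefore,
$$q\cdot\mathbb E[\min\{\tau_u,\ell\}]=\mathbb E[\min\{u,Z\}].$$

For (a), use $\min\{u,Z\}\ge u\,(1-(1-1/u)^Z)$. The right side has expectation at least $u(1-e^{-d/u})\ge(1-1/e)\,d$.

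For (b), the map $u\mapsto\min\{u,Z\}$ is affine between consecutive integers, so we may replace $u$ by $\bar u$. We have $\min\{\bar u,Z\}\ge Z-Z^2/(4\bar u)$. The right side has expectation at least $d-\frac{d+d^2}{2(1+d)}=d/2$. ∎

**Revenue decomposition.** Fix an optimal managed policy with inventory $U$, and let $Q$ be the support of $U$, so that $|Q|\le C$. Since $M$ is independent of the lists, we may run the policy for $\bar M$ periods and collect the revenue of period $t$ with probability $w_t$. Thus,
$$\mathrm{MAN}=\sum_tw_t\,\mathbb E[R(S_t)],\qquad\sum_t\mathbb E[\phi_j(S_t)]\le u_j\ \text{ for all } j. \tag{5}$$
Write $\mathrm{MAN}=\mathrm{I}+\mathrm{II}$, where
$$\mathrm I=\sum_tw_t\,\mathbb E[R(S_t)-\rho(S_t)],\qquad \mathrm{II}=\sum_tw_t\,\mathbb E[\rho(S_t)].$$

**Bounding $\mathrm I$ by the newsvendor plan.** For $j\in S^*$, let $\psi_j=\phi_j(S^*)$ and $d_j=\sum_t\mathbb E[z_j(S_t)]$. Products with $d_j=0$ receive no stock and are omitted from the sums below. Lemma 2.4 and (5) give $\sum_jd_j\le C$. Since $\mathbb E[z_j(S_t)]\le\psi_j$, the first inequality of (1) gives
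$$\mathrm I=\sum_jp_j\sum_tw_t\,\mathbb E[z_j(S_t)]\le\sum_jp_j\psi_jW(d_j/\psi_j).$$

The numbers $\bar u_j=(1+d_j)/2$ sum to at most $(|Q|+C)/2\le C$. Lay half-open intervals of these lengths end to end. Let $\hat u_j$ be the number of points of a uniformly shifted integer grid that fall in interval $j$. Then $\hat U$ is always feasible, and each $\hat u_j$ is distributed as in Lemma 2.5(b).

The term of product $j$ in (2), for the set $S^*$, equals $p_j\psi_j\mathbb E[W(\tau_{\hat u_j})]$, where the trials have success probability $\psi_j$. Apply the second inequality of (1) and Lemma 2.5(b) with $\ell=d_j/\psi_j$. Averaged over the shift, this term is at least $p_j\psi_jW(d_j/\psi_j)/2$. Hence $\mathrm{NV}\ge\mathrm I/2$.

**Bounding $\mathrm{II}$ by the nested plan.** Whenever $\rho(S_t)>0$, let $k_t$ be a product attaining it. For $v\in\mathcal V$, let $\mathcal E_{vt}$ be the event that $\rho(S_t)>0$ and $\mathcal V(k_t)=v$. Define
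$$y_{vt}=\frac{\mathbb E[\rho(S_t)\mathbf 1_{\mathcal E_{vt}}]}{r_v},\qquad \ell_v=\sum_ty_{vt},\qquad u'_v=\sum_{k:\mathcal V(k)=v}u_k.$$
The vector $U'$ is feasible. On $\mathcal E_{vt}$ we have $\rho(S_t)\le r_{k_t}\le r_v$, so $\sum_vy_{vt}\le1$. We also have $p_{k_t}\le p_v$ on this event, so (5) gives
$$q_v\ell_v\le\sum_t\mathbb E[\phi_{k_t}(S_t)\mathbf 1_{\mathcal E_{vt}}]\le u'_v. \tag{6}$$

Let $\Delta_v\ge0$ be the drop in $r$ from $v$ to the next product of $\mathcal V$, with $\Delta_v=r_v$ for the last one. Let $L_v=\sum_{v'\le v}\ell_{v'}$. Summation by parts and (1) yield
$$\mathrm{II}=\sum_v\Delta_v\sum_tw_t\sum_{v'\le v}y_{v't}\le\sum_v\Delta_vW(L_v).$$

Now stock $U'$ in the nested instance. Let $\tau^v$ be the number of periods needed to sell the units of $v$ once all lower products are gone. By (3), $g(U')=\sum_v\Delta_v\mathbb E[W(\sum_{v'\le v}\tau^{v'})]$. For $L_v>0$, inequality (1), inequality (6) and Lemma 2.5(a) give
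$$\mathbb E\Big[W\Big(\sum_{v'\le v}\tau^{v'}\Big)\Big]\ge\frac{W(L_v)}{L_v}\sum_{v'\le v}\mathbb E[\min\{\tau^{v'},\ell_{v'}\}]\ge\Big(1-\frac1e\Big)W(L_v).$$
Hence $\mathrm{NEST}\ge(1-1/e)\cdot\mathrm{II}$, which completes the proof of Theorem 2.1. ∎

## 3 Nested Choice Model

We now solve the nested problem to any fixed accuracy, and show that exact optimization is hard.

**Theorem 3.1.** *Under nested lists, for every distribution of $M$ on $\{0,\dots,\bar M\}$ and every $\epsilon\in(0,1/2]$, a $(1-\epsilon)$-approximate inventory vector can be computed in time $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}$ times a fixed polynomial in the input size.*

**Theorem 3.2.** *Under nested lists, computing an optimal inventory vector is NP-hard. This holds even when $M$ is a geometric variable capped at $C+1$, which is IFR.*

### 3.1 Technical overview

By Lemma 4.2 of Aouad et al. (2019), a nested instance has an optimal vector supported in $\mathcal V$. We may therefore work with (3). Its first expression depends on tail probabilities, which can be tiny and yet carry most of the revenue. Its second expression is a nonnegative combination of expectations of a concave function, and the next lemma shows that these are stable under small perturbations.

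Like Segev (2019), we run a dynamic program whose states describe distributions. Stability lets us use the familiar device of keeping a few large summands and replacing the others by their mean.

**Lemma 3.3.** *Let $X$ be a sum of independent geometric variables, with mean $A$. If $Y\ge0$ satisfies $\mathbb E|X-Y|\le\beta A$ for some $\beta\in(0,1]$, then*
$$\big|\mathbb E[W(X)]-\mathbb E[W(Y)]\big|\le10\sqrt\beta\cdot\mathbb E[W(X)].$$

*Proof.* A geometric variable $G$ with mean $\mu$ satisfies $\mathbb E[e^{-sG}]=1/(1+\mu(e^s-1))\le1/(1+\mu s)$ for $s\ge0$. Hence $\mathbb E[e^{-sX}]\le1/(1+As)$. Taking $s=1/A$ and using (1),
$$\mathbb E[W(X)]\ge W(A)\,\mathbb E[1-e^{-X/A}]\ge W(A)/2.$$
Taking $s=1/(\sqrt\beta A)$, Markov's inequality gives $\Pr[X<\sqrt\beta A]\le e\sqrt\beta$.

When $X\ge\sqrt\beta A$, concavity gives
$$|W(X)-W(Y)|\le \frac{W(X)}{X}|X-Y|\le\frac{W(A)}{\sqrt\beta A}|X-Y|.$$
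Otherwise, we use $|W(X)-W(Y)|\le W(|X-Y|)\le W(A)(1+|X-Y|/A)$. The expected difference is thus at most $(\sqrt\beta+e\sqrt\beta+\beta)W(A)\le5\sqrt\beta\,W(A)$. ∎

### 3.2 Proof of Theorem 3.1

Let $\eta=\epsilon^2/1200$ and $m=\lceil\eta^{-2}\rceil$. For $v\in\mathcal V$, let $\mu_v=1/q_v$, and let $\bar\mu_v$ be $\mu_v$ rounded up to a power of $1+\eta$. Both are nondecreasing in $v$.

**States.** The state of a sequence $v_1\le\dots\le v_k$ consists of $k$, the product $v_k$, and two further items:

- A number $B_k$. Starting from $B_0=0$, it is obtained by rounding $B_{k-1}+\mu_{v_k}$ up to a power of $1+\eta/(2C)$.
- The multiset of values $\bar\mu_{v_h}$ over the *recent* units $h$. A unit is recent if $h>k-m$ and $\bar\mu_{v_h}\ge\eta^2\bar\mu_{v_k}/2$.

A unit that stops being recent never becomes recent again. The current state and the next product therefore determine the next state.

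Given $v_k$, the recent values take $O(\eta^{-1}\log(1/\eta))$ possible sizes, each with multiplicity at most $m$. The number $B_k$ takes $O((C/\eta)\log(2C/\min_vq_v))$ values. The number of states is thus within the claimed bound.

**Estimates.** With each state, associate the random variable
$$Y_k=\sum_{h\text{ recent}}\bar G_h+\Big(B_k-\sum_{h\text{ recent}}\bar\mu_{v_h}\Big)^+,$$
where the $\bar G_h$ are independent geometric variables with means $\bar\mu_{v_h}$. Since $W$ is constant beyond $\bar M$, we can compute $\mathbb E[W(Y_k)]$ exactly by convolution.

Let $A=\mathbb E[X_k]$, so that $A\le B_k\le(1+\eta)A$. Couple the variables so that $\bar G_h\ge G_h$. Then $\mathbb E|X_k-Y_k|$ is at most the sum of three errors:

1. The recent units contribute $\sum_h(\bar\mu_{v_h}-\mu_{v_h})\le\eta A$.
2. Every other unit has $\mu_{v_h}\le\eta^2A$, either by the threshold or because it is followed by $m$ units of no smaller mean. The total time of these units has variance at most $\sum_h\mu_{v_h}^2\le\eta^2A^2$. Replacing it by its mean contributes at most $\eta A$.
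3. That mean differs from the constant term of $Y_k$ by at most $\eta A$, since both $B_k-A$ and the sum in item 1 lie in $[0,\eta A]$.

By Lemma 3.3 with $\beta=3\eta$, the estimate $\mathbb E[W(Y_k)]$ is within factor $1\pm\epsilon/2$ of $\mathbb E[W(X_k)]$.

**Dynamic program.** Give the transition that appends $v_{k+1}$ the reward $(r_{v_k}-r_{v_{k+1}})\mathbb E[W(Y_k)]$, and give stopping the reward $r_{v_k}\mathbb E[W(Y_k)]$. Compute a longest path with at most $C$ units. All coefficients in (3) are nonnegative, so the length of every path is within factor $1\pm\epsilon/2$ of its true revenue. The longest path thus earns at least $\frac{1-\epsilon/2}{1+\epsilon/2}\ge1-\epsilon$ times the optimum. ∎

### 3.3 Proof of Theorem 3.2

We reduce from Subset Sum, with positive integers $s_1,\dots,s_C$ and target $B\le\sum_ks_k$. The construction makes two products nearly tie for each unit under uncapped geometric demand. The cap on demand then breaks these ties through a quadratic penalty.

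**Construction.** Let $\sigma_i=s_1+\dots+s_i$, with $\sigma_0=0$, and define
$$D=\sum_{k=1}^C\sigma_k,\qquad c_k=2^{k-C}s_k\,(2B-2D+s_k-2\sigma_k).$$
In this subsection, $O(\cdot)$ hides factors polynomial in $C$ and $\sigma_C$. We take $\eta=8^{-C}(2C\sigma_C)^{-\kappa}$ for a sufficiently large absolute integer $\kappa$.

The capacity is $C$. We set $w_t=2^{-t}$ for $t\le C+1$, and $w_t=0$ afterwards. The products are $0,1,\dots,C$. Let $z_i=1/2-\eta\sigma_i$. Starting from $V_{C+1}=0$ and $y_C=1/2$, define for $k=C,\dots,1$
$$V_k=y_k+z_kV_{k+1},\qquad y_{k-1}=y_k-\eta s_kV_{k+1}+\eta^2c_k.$$
Finally, let $p_i=y_i/z_i$ and $q_i=z_i/(1-z_i)$. All these numbers have polynomial bit length.

By induction, $y_i=1/2+O(\eta)$ and $V_{k+1}=1-2^{k-C}+O(\eta)$, with $V_{k+1}\ge0$. It follows that $p_i=1+O(\eta)$ and $p_i-p_{i-1}\ge2\eta s_i-O(\eta^2)>0$. The $q_i$ decrease from $q_0=1$, so they define a nested instance.

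**Revenue without the cap.** Adding a unit of the last product never hurts, so we consider sequences $v_1\le\dots\le v_C$. A geometric variable $G$ with success probability $q_i$ has $\mathbb E[2^{-G}]=z_i$. The first expression in (3) is valid for any nested instance. If $w_t$ were $2^{-t}$ for all $t$, it would equal
$$F=\sum_{k=1}^Cy_{v_k}\prod_{h<k}z_{v_h}=V_1+\sum_{k=1}^C\alpha_k(v_k)\prod_{h<k}z_{v_h},$$
where $\alpha_k(i)=y_i+z_iV_{k+1}-V_k$ and the second equality follows by telescoping. By construction, $\alpha_k(k)=0$ and
$$\alpha_k(i)-\alpha_k(i-1)=\eta s_i(V_{i+1}-V_{k+1})-\eta^2c_i.$$
In particular, $\alpha_k(k-1)=\eta^2c_k$. The numbers $V_2,\dots,V_{C+1}$ decrease in steps of at least $2^{1-C}-O(\eta)$. Therefore, $\alpha_k(i)\le-2^{-C}\eta$ whenever $i\notin\{k-1,k\}$.

Call a sequence *regular* if $v_k=k-x_k$ for some $x\in\{0,1\}^C$. Every such $x$ gives a nondecreasing sequence, for which
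$$F=V_1+\eta^2\sum_k2^{1-k}c_kx_k+O(\eta^3). \tag{7}$$
Since $z_i\ge1/3$, every other sequence has $F\le V_1-6^{-C}\eta+O(\eta^2)$.

**The effect of the cap.** The true revenue is
$$F-\sum_kp_{v_k}\mathbb E\big[2^{-X_k}\mathbf 1\{X_k\ge C+2\}\big].$$
A customer declines unit $k$ with probability $\delta_k=1-q_{v_k}=4\eta\sigma_{v_k}+O(\eta^2)$. Three or more refusals occur with probability $O(\eta^3)$. The only remaining loss comes from $k=C$ with exactly two refusals, which has probability $\sum_{h\le h'}\delta_h\delta_{h'}+O(\eta^3)$. The total loss is thus
$$2^{1-C}\eta^2\Big[\Big(\sum_k\sigma_{v_k}\Big)^2+\sum_k\sigma_{v_k}^2\Big]+O(\eta^3). \tag{8}$$
This is $O(\eta^2)$, so every optimal sequence is regular.

For a regular sequence, substitute $\sigma_{v_k}=\sigma_k-s_kx_k$ into (8), subtract from (7), and use $x_k^2=x_k$. By the choice of $c_k$, the revenue equals
$$K_0-2^{1-C}\eta^2\Big(\sum_ks_kx_k-B\Big)^2+O(\eta^3),$$
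where $K_0$ does not depend on $x$. By the choice of $\eta$, the error term is smaller than $2^{-C}\eta^2$ in absolute value. An optimal sequence therefore has $\sum_ks_kx_k=B$ whenever some subset has sum $B$. ∎

## 4 Exact Evaluation under the Intervals Choice Model

**Theorem 4.1.** *Under interval lists, $f(U)$ can be computed exactly for any feasible $U$. After polynomial preprocessing, this takes $O(C^3\bar M^2)$ arithmetic operations on numbers of polynomial length.*

The consumption process follows the interval parking rule of Colaric et al. (2021). We cut it at the unsold units, as is done at empty cells in the analysis of linear probing (Konheim and Weiss 1966; Flajolet, Poblete and Viola 1998).

**Notation.** Number the stocked units $1,\dots,K$ in product order. Every list that contains a stocked product becomes an interval $[a,b]$ of units, and the customer buys the first unsold unit in it. We call $a$ her *start*. The *weight* of a sequence of lists is the product of their probabilities.

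For $0\le i<j\le K$, consider a sequence whose starts all lie in $(i,j]$. Call it *$(i,j)$-complete* if, run on its own, it sells units $i+1,\dots,j-1$ and leaves $j$ unsold. Let $\beta_{ij}(m)$ be the total weight of such sequences of length $m$, and let $B_{ij}(x)=\sum_m\beta_{ij}(m)x^m/m!$.

**Lemma 4.2.** *Let $j_0<j_1<\dots<j_s$. Consider the sequences with starts in $(j_0,j_s]$ whose unsold units in that range are exactly $j_1,\dots,j_s$. The exponential generating function of their weights is $\prod_{l=1}^sB_{j_{l-1}j_l}(x)$.*

*Proof.* Split a sequence according to the range $(j_{l-1},j_l]$ containing each start. While $j_1,\dots,j_s$ are unsold, each customer examines only units of her own range. The joint run and the separate runs therefore agree up to and including the first sale of any $j_l$. Hence a sequence has the stated property exactly when each subsequence is $(j_{l-1},j_l)$-complete. Interleaving the subsequences in all possible ways multiplies their exponential generating functions. ∎

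*Proof of Theorem 4.1.* The empty sequence is $(i,j)$-complete exactly when $j=i+1$. For a nonempty complete sequence, there are two cases for the last customer:

- She buys nothing. Then the earlier sequence is $(i,j)$-complete, and $i<a\le b<j$.
- She buys unit $k$, where $i<k<j$. Then the earlier sequence leaves exactly $k$ and $j$ unsold in $(i,j]$, and $i<a\le k\le b$.

Conversely, either set of conditions produces a complete sequence. By Lemma 4.2,
$$B_{ij}'=\Pr[i<a\le b<j]\cdot B_{ij}+\sum_{i<k<j}\Pr[i<a\le k\le b]\cdot B_{ik}B_{kj}.$$
This determines all coefficients up to degree $\bar M$ in $O(K^3\bar M^2)$ operations.

Next, let $P_0=1$ and $P_j=\sum_{i<j}P_iB_{ij}$. By Lemma 4.2, $P_j$ generates the sequences with starts in $(0,j]$ that leave $j$ unsold. Let $\gamma_j$ be the probability that a customer either starts after $j$ or has no stocked product on her list. Such customers do not affect units $1,\dots,j$. Therefore,
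$$\Pr[\text{unit }j\text{ is unsold after }m\text{ customers}]=m!\,[x^m]\big(P_j(x)\,e^{\gamma_jx}\big).$$
Averaging over $M$ gives the sale probability of every unit, and hence $f(U)$. Every coefficient of degree $m$ is at most $1$, and has a denominator dividing $m!\,N^m$, where $N$ is a common denominator of the list probabilities. All numbers thus have polynomial length. ∎

## 5 Concluding Remarks

**The value of managing the shelf.** For interval lists, the worst-case ratio $\mathrm{MAN}/\mathrm{OPT}$ lies between $2$ and $3.59$, and we do not know its exact value. For nested lists, $R(S)=\rho(S)$ for every $S$. The term $\mathrm I$ then vanishes, and the ratio is at most $e/(e-1)$.

**A faster variant.** The scheme of Theorem 3.1 is slow for small $\epsilon$. Replacing it by the greedy algorithm of Aouad et al. (2019) still earns a fraction $1/(2+(e/(e-1))^2)>0.222$ of $\mathrm{MAN}$.

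**Remaining questions.** We leave open whether the intervals model with arbitrary prices admits a PTAS. By Lemma A.1, such a scheme cannot be analyzed against $\mathrm{MAN}$. Theorem 3.2 proves only weak NP-hardness, so it does not exclude a fully polynomial scheme for nested lists.

## A Counter-Examples

**Lemma A.1.** *The supremum of $\mathrm{MAN}/\mathrm{OPT}$ over interval instances is at least $2$.*

*Proof.* Fix an integer $L\ge2$. Below, we first let $\xi\to0$ and then $N\to\infty$. Products $1,\dots,N$ have price $1$, and each has a singleton list of probability $(1-\xi)/N$. Product $N+1$ has price $1/(L\xi)$, and the list $(1,\dots,N+1)$ has probability $\xi$. The capacity is $N+1$. With probability $\pi=1/(LN)$ there are $T=L^2N$ customers, and otherwise there is one.

A managing retailer stocks one unit of each product. She displays the cheap products to the first customer, and only product $N+1$ afterwards. Her revenue is $1+\pi(1-(1-\xi)^{T-1})/(L\xi)$, which tends to $2$.

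Suppose that a passive retailer stocks $k$ distinct cheap products. They earn at most $k/N+\xi+\pi(N+1)$. Product $N+1$ earns at most $1/L+\pi T\gamma/L=1/L+\gamma$, where $\gamma$ is the probability that all $k$ cheap products sell out within $T$ arrivals. By negative association of multinomial counts,
$$\gamma\le T\xi+\big(1-(1-1/N)^T\big)^k.$$
This tends to $0$ uniformly over $k\ge N/L$. For $k<N/L$, we use $\gamma\le1$. In both cases, the revenue is at most $1+3/L+o(1)$. Letting $L\to\infty$ completes the proof. ∎

**Lemma A.2.** *Neither $\mathrm{NV}$ nor $\mathrm{NEST}$ alone is always within a constant factor of $\mathrm{OPT}$.*

*Proof.* Let $C=n$. With unit prices, one customer, and $n$ equally likely singleton lists, we have $\mathrm{OPT}=1$ and $\mathrm{NEST}=1/n$.

Next, take nested lists with $p_k=2^k$ and $q_k=4^{-k}$, and let $w_t=t^{-1/2}$ for $t\le\bar M=4^n$. Stock one unit of each product. The proof of Lemma 3.3 gives $\mathbb E[W(X_k)]\ge W(4^k)/2\ge2^{k-1}$, so (3) gives $\mathrm{OPT}\ge n/4$. In a newsvendor plan, only one product $k$ has first-choice demand. By Jensen's inequality, it earns at most $r_kW(n4^k)\le2\sqrt n$. ∎
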